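# Linear-Response Bounds and Memory-Independent Model Order for Passive Dynamic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A dynamic nonlinear system can hide most of its output in Wiener kernels of very high order, which makes it exponentially expensive to learn. This paper shows that causality and incremental passivity together rule this out.

We consider systems composed of a static nonlinearity and a dynamic residual that depends on past inputs. No continuity, gain bound, fading memory, or bound on the state dimension is assumed. Under Gaussian white noise, we prove that the output power in Wiener orders $k$ and above is at most $C\mathcal K/\sqrt k$. Here $C$ is an absolute constant, and $\mathcal K$ depends only on the static characteristic and the best linear approximation. The exponent $1/2$ is optimal.

Three consequences follow. The total nonlinear distortion is bounded by static and linear measurements. Early inputs are forgotten at a universal rate. Bounded systems can be learned to any fixed accuracy from a number of samples polynomial in the memory length. Ordinary passivity does not suffice: it permits exponential sample complexity with the same static and linear measurements.

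**Index Terms**—Best linear approximation, Dynamic nonlinear systems, Incremental passivity, Learning complexity, Monotone operators, Structured decomposition, Wiener series.

## I. Introduction

Dynamic nonlinear systems are often identified by applying Gaussian noise and expanding the output in a Wiener series [1], [2]. The first-order term is the best linear approximation (BLA), which is routinely measured [3], [4]. For memory length $M$, the term of order $k$ has up to about $M^k$ coefficients. The cost of modeling is therefore set by the order at which the series can be truncated.

Existing guarantees start from a regularity assumption. Fading memory gives approximation by Volterra series [5], and Lipschitz fading memory gives metric entropy estimates [6]. Its state-space counterpart is studied in [7]. An incremental gain bound $\ell$ gives a truncation error $\ell^2/k$ through the Gaussian Poincaré inequality. In learning theory, the low-degree method [8] applies to coordinatewise increasing Boolean functions, with order about $\sqrt M$ [9], and to sets of bounded Gaussian surface area [10].

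Bulusu and Sillanpää [11] propose that physics itself supplies the regularity. They split the output into a static part and a dynamic residual. They then argue that energy conservation makes memory finite, and that a measurable quantity governs the cost of learning the residual. Their indicators compare second moments. In particular, their mean-squared Lipschitz constant is a ratio of standard deviations. Section VI shows that such information cannot bound the model order, even for a passive system. Their program nevertheless raises a precise question:

> *Is there an energy principle under which static and linear measurements control the entire nonlinear memory of a system?*

We show that incremental passivity is such a principle. It is the energy inequality for the difference of two trajectories, familiar from circuits of monotone resistors, ideal diodes, and linear reactances [12], [13].

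Our contributions are the following:

- **Linear Response Theorem:** **Theorem IV.2** bounds every tail of the Wiener series by the static characteristic and the BLA, with an absolute constant and the optimal rate $k^{-1/2}$.

- **Distortion Bound:** For a time-invariant system with a linear static part and BLA $\widehat H$, **Corollary IV.3** gives
$$\|\widehat H\|_{L^2}^2\le \operatorname{Var}(y_t)\le C\|\widehat H\|_{L^3}^2 .$$
The lower bound is Bessel's inequality, the usual direction of fluctuation–response inequalities [14]. The upper bound is the new statement.

- **Memory Finiteness:** By **Theorem V.1**, the first $m$ inputs affect a record of length $N$ by $O((m/N)^{1/3})$ in mean power.

- **Learning Complexity:** By **Theorem V.2**, a model of order $O(\mathcal K^2/\varepsilon^2)$ reaches mean-squared error $\varepsilon$, whatever the memory length.

The closest result known to us comes from convex geometry. Kipp and Milman [15] bound the variance of a suitably normalized Brenier map onto a log-concave measure by its mean Jacobian. They use log-concavity and the Monge–Ampère equation, neither of which is available here. Two of our tools have precedents. Following a trace moment along a Gaussian smoothing is the method of Eldan [16] and Chen [17]. Pairing a smoothed symmetric Jacobian with the fine-scale covariance is modeled on the energy flux of fluid mechanics [18]. The steps specific to causal systems are Lemmas III.3 and A.1.

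**Section II** sets up the model. **Section III** develops the energy identities. **Section IV** proves the main theorem. **Section V** derives the memory and learning bounds. **Section VI** examines sharpness and the role of each assumption. Two supporting estimates are proved in the appendices.

## II. Passive Decomposition Framework

### A. System Model

A system on the horizon $1,\dots,N$ is a Borel map $F:\mathbb R^N\to\mathbb R^N$ from inputs to outputs. We always assume polynomial growth, with no quantitative bound, so that expectations exist. The system is *admissible* if the following conditions hold.

**(A1) Causal decomposition:** For every $t$,
$$F_t(x)=g_t(x_t)+h_t(x_1,\dots,x_{t-1}).$$
We call $g$ the static nonlinearity and $h$ the dynamic residual.

**(A2) Incremental passivity:** For all inputs $x,x'$,
$$\langle F(x)-F(x'),\,x-x'\rangle\ge0 .$$

### B. A State-Space Perspective

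Let the state lie in a real Hilbert space, fix $s_1$ and a vector $b$, and consider
$$s_{t+1}=\phi_t(s_t+bx_t),\qquad y_t=\langle b,s_t\rangle+g(x_t).\tag{1}$$
Suppose that each $\phi_t$ is 1-Lipschitz and that $g(x)-|b|^2x/2$ is nondecreasing. The differences between two trajectories then satisfy
$$\tfrac12|\Delta s_{t+1}|^2-\tfrac12|\Delta s_t|^2\le\Delta x_t\,\Delta y_t .$$
Summing over $t$ gives (A2). The maps $\phi_t$ may be projections, resolvents of monotone operators, or orthogonal recurrent layers with 1-Lipschitz activations. They need not contract.

*Remark.* If $F$ satisfies (A2) only with right-hand side $-\kappa|x-x'|^2$, our results apply to $F(x)+\kappa x$. That system has the same Wiener terms of order two and above.

### C. Static and Linear Indicators

Let $X$ be a standard Gaussian vector. Expectations of functions on $\mathbb R^N$ are taken at $X$.

**Definition 1 (Wiener Weights).** Let $F^{(j)}$ be the componentwise projection of $F$ onto the Hermite polynomials of total degree $j$. Set $W_j=\mathbb E|F^{(j)}|^2$.

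Thus $\sum_{j\ge k}W_j$ is the mean-squared error of the best Volterra model of order less than $k$.

**Definition 2 (Response Indicators).** The BLA is $H=\mathbb E[F(X)X^{\mathsf T}]$. With $R=(H+H^{\mathsf T})/2$, define
$$\mathcal P=\operatorname{tr}R,\qquad \Gamma=\sum_t\|g_t-\mathbb Eg_t\|_{L^4}^3,\qquad \mathcal Q=\operatorname{tr}R^3+\Gamma .$$

**Interpretation:** $\mathcal P=\mathbb E\langle F(X),X\rangle$ is the mean energy supplied to the system. Both $\mathcal P$ and $\mathcal Q$ are determined by the input–output cross-correlation and the static curves $\mathbb E[F_t\mid X_t]$.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $C$ | Absolute constant, which may change between occurrences |
| $\lVert\Phi\rVert_p$ | Schatten $p$-norm of a matrix |
| $[\![\Phi]\!]$ | $(\mathbb E\lVert\Phi\rVert_3^3)^{1/3}$, for a matrix field $\Phi$ |
| $\nabla\Phi$ | Block row $[\partial_1\Phi\ \cdots\ \partial_N\Phi]$ |
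| $J,\ S$ | Jacobian $DF$ and its symmetric part |
| $\tau$ | $1-\rho^2$ |

## III. Gaussian Foundations and Energy Identities

### A. Smoothing and Standard Facts

For an independent standard Gaussian vector $Z$, put
$$P_\rho f(x)=\mathbb E f(\rho x+\sqrt\tau Z),\qquad \delta u=x\cdot u-\operatorname{div}u,\qquad Lf=\delta\nabla f .$$
The operator $P_\rho$ is self-adjoint, contracts every $L^p$, and multiplies Hermite polynomials of degree $j$ by $\rho^j$. We call a function *smooth* if it is infinitely differentiable and all its derivatives have polynomial growth. If $f$ has polynomial growth, then $P_\rho f$ is smooth for $\rho<1$. For smooth functions [19],
$$\partial_rP_\rho f=\rho P_\rho\partial_rf=\frac{\rho}{\sqrt\tau}\,\mathbb E\big[Z_rf(\rho x+\sqrt\tau Z)\big],\tag{2}$$
$$\rho\,\frac{d}{d\rho}P_\rho f=LP_\rho f,\qquad \mathbb E[u\cdot\nabla f]=\mathbb E[f\,\delta u].\tag{3}$$

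We also use two facts about matrices.

**(F1) Matsaev's theorem** [20]. Label the rows and columns of a rectangular matrix by integers, with repetitions allowed. Set to zero the entries whose row label is less than their column label. This increases $\|\cdot\|_3$ by at most an absolute factor. The same holds with $\le$, $>$, or $\ge$.

**(F2) Positive block matrices** [21, Sec. 1.3]. If $\begin{pmatrix}A&Y\\Y^{\mathsf T}&B\end{pmatrix}\succeq0$, then $Y=A^{1/2}VB^{1/2}$ for a contraction $V$. Hence $\|Y\|_r^2\le\|A\|_p\|B\|_q$ when $2/r=1/p+1/q$.

For $0<\rho<1$, set $F_\rho=\rho^{-1}P_\rho F$. Averaging preserves each of (A1) and (A2). Let $J_\rho=DF_\rho$, let $S_\rho$ be its symmetric part, and set $J_0=H$. By (A2), $S_\rho\succeq0$, and by (3), $\mathbb ES_\rho=R$. For smooth $F$ we have $S_\rho=P_\rho S$. Define
$$\sigma(\rho)=[\![S_\rho]\!].$$
This function is nondecreasing by Jensen's inequality, and $\sigma(0)^3=\operatorname{tr}R^3$. Under (A1), $J_\rho$ is lower triangular, so (F1) gives
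$$[\![J_\rho]\!]\le C\sigma(\rho).\tag{4}$$
The same bound holds for the strictly lower triangular part of $J_\rho$.

**Lemma III.1 (Matrix Bessel Inequality).** *For a smooth matrix field $\Phi$ and $0<\rho<1$,*
$$(\nabla P_\rho\Phi)(\nabla P_\rho\Phi)^{\mathsf T}\preceq\frac{\rho^2}{\tau}P_\rho(\Phi\Phi^{\mathsf T}),\qquad [\![\nabla P_\rho\Phi]\!]\le\tau^{-1/2}[\![\Phi]\!].$$

*Proof of Lemma III.1.* Fix a vector $a$. Apply (2) and Bessel's inequality for $Z_1,\dots,Z_N$ to each entry of $a^{\mathsf T}\Phi$, and sum over the entries. This proves the first claim. The second follows because $\operatorname{tr}(\cdot)^{3/2}$ is increasing and convex on positive semidefinite matrices. ∎

### B. The Flux Inequality

For a smooth system satisfying (A2), define
$$\langle u,v\rangle_S=\mathbb E[u^{\mathsf T}Sv],\qquad \mathcal E(F)=\langle F,F\rangle_S .$$
The form $\langle\cdot,\cdot\rangle_S$ on vector fields is positive semidefinite. The number $\mathcal E(F)$ measures the incremental energy needed to perturb the input in the direction of the output.

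**Lemma III.2 (Flux Inequality).** *Let $F$ be smooth and satisfy (A2). For $0<\rho<1$ and $F'=F_{\rho^2}$,*
$$\tau\,\sigma(\rho)^3\le2\mathcal E(F+F')+2\mathcal E(F').$$

*Proof of Lemma III.2.* Write $J_\rho=S_\rho+\Omega$ with $\Omega$ skew-symmetric. Then
$$\operatorname{tr}(S_\rho J_\rho J_\rho^{\mathsf T})=\operatorname{tr}S_\rho^3+\operatorname{tr}(S_\rho\Omega\Omega^{\mathsf T})\ge\operatorname{tr}S_\rho^3 .$$
Lemma III.1 with $\Phi=F$ gives $\tau J_\rho J_\rho^{\mathsf T}\preceq P_\rho(FF^{\mathsf T})$. By self-adjointness of $P_\rho$,
$$\tau\sigma(\rho)^3\le\mathbb E[F^{\mathsf T}S'F],\qquad S'=S_{\rho^2}.$$
Put $G=F+F'$. The symmetric Jacobians of $F'$ and $G$ are $S'$ and $S+S'$, respectively. Since $F=G-F'$ and $0\preceq S'\preceq S+S'$,
$$F^{\mathsf T}S'F\le2G^{\mathsf T}(S+S')G+2F'^{\mathsf T}S'F' .$$
Taking expectations completes the proof. ∎

### C. The Causal Transfer Inequality

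Call a system *centered* if $\mathbb Eg_t=\mathbb Eh_t=0$ for all $t$. Centering changes neither the indicators nor $W_j$ for $j\ge1$.

The next lemma is the central step. It replaces the residual, which depends on the past, by a field with the same Gaussian divergence and with zero conditional mean given the past.

**Lemma III.3 (Causal Transfer).** *Let $F$ be smooth, centered, and admissible. Set $A=\int_0^1P_\rho(Dh)\,d\rho$. Then*
$$\boxed{\mathcal E(F)\le8\,\mathbb E\operatorname{tr}(ASA^{\mathsf T})+8\Gamma .}$$

*Proof of Lemma III.3.* The matrix $A$ is strictly lower triangular, and its row $t$ depends only on $x_1,\dots,x_{t-1}$. By (2) and (3),
$$\sum_s(x_s-\partial_s)A_{ts}=\int_0^1\rho^{-1}LP_\rho h_t\,d\rho=h_t .$$
Define $w=A^{\mathsf T}x$, that is, $w_s=\sum_{t>s}x_tA_{ts}$. Since $\operatorname{div}h=0$,
$$\delta w=\sum_tx_th_t=\delta h .$$
Hence $v=g+w$ satisfies $\delta v=\delta F$. Applying (3) to $f=|F|^2/2$, whose gradient is $J^{\mathsf T}F$, we obtain
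$$\mathcal E(F)=\tfrac12\mathbb E\big[|F|^2\delta F\big]=\mathbb E[F^{\mathsf T}Jv].\tag{5}$$

We next compute the transposed term. The component $(JF)_s$ depends only on $x_1,\dots,x_s$, while $\mathbb E[w_s\mid X_1,\dots,X_s]=0$. Thus $\mathbb E[w^{\mathsf T}JF]=0$. Moreover,
$$(JF)_t=g_t'\,(g_t+h_t)+\sum_{s<t}(\partial_sh_t)F_s ,$$
where $h_t$ and the last sum do not depend on $x_t$. Independence and centering give
$$\mathbb E[v^{\mathsf T}JF]=\sum_t\mathbb E[g_t^2g_t']=\langle g,g\rangle_S\ge0 .\tag{6}$$
Adding (5) and (6) yields $\mathcal E(F)\le2\langle F,v\rangle_S$. By the Cauchy–Schwarz inequality,
$$\mathcal E(F)\le4\langle v,v\rangle_S\le8\langle g,g\rangle_S+8\langle w,w\rangle_S .$$

For the static term, $\mathbb E[g_t^2g_t']=\frac13\mathbb E[X_tg_t^3]\le\|g_t\|_{L^4}^3$, so $\langle g,g\rangle_S\le\Gamma$. For the dynamic term,
$$\langle w,w\rangle_S=\sum_{t\ge s}\ \sum_{r>t}\ \sum_{r'>s}\mathbb E\big[X_rX_{r'}A_{rt}J_{ts}A_{r's}\big].$$
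If $r\ne r'$, the variable $X_{\max(r,r')}$ is independent of all the other factors, and the term vanishes. If $r=r'$, then $X_r^2$ is independent of the other factors and has mean one. The sum therefore equals $\mathbb E\operatorname{tr}(AJA^{\mathsf T})=\mathbb E\operatorname{tr}(ASA^{\mathsf T})$. ∎

The field $A$ has two more derivatives than $J$. We use them to remove the unsmoothed matrix $S$ from the estimate.

**Lemma III.4 (Reduction to Smoothed Jacobians).** *Under the same setup,*
$$\mathcal E(F)\le C(\mathcal I^3+\Gamma),\qquad \mathcal I=\int_0^1\frac{\sigma(\rho)}{\sqrt{1-\rho^2}}\,d\rho .$$

*Proof of Lemma III.4.* Let $\bar S=\int_0^1S_\rho\,d\rho$. By (3),
$$(1+L)\bar S=\int_0^1\frac{d}{d\rho}(\rho S_\rho)\,d\rho=S .$$
Integration by parts and Hölder's inequality give
$$\begin{aligned}\mathbb E\operatorname{tr}(ASA^{\mathsf T})&=\mathbb E\operatorname{tr}(A\bar SA^{\mathsf T})+2\,\mathbb E\operatorname{tr}\big(A\,(\nabla\bar S)(\nabla A)^{\mathsf T}\big)\\&\le[\![A]\!]^2[\![\bar S]\!]+2[\![A]\!]\,[\![\nabla\bar S]\!]\,[\![\nabla A]\!].\end{aligned}$$
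By (4), $[\![A]\!]$ and $[\![\bar S]\!]$ are at most $C\mathcal I$. Writing $P_\rho=P_{\sqrt\rho}P_{\sqrt\rho}$ and using Lemma III.1 with (4),
$$[\![\nabla A]\!]+[\![\nabla\bar S]\!]\le C\int_0^1\frac{\sigma(\sqrt\rho)}{\sqrt{1-\rho}}\,d\rho\le C\mathcal I .$$
The claim now follows from Lemma III.3. ∎

## IV. The Linear Response Theorem and Its Bounds on Distortion

### A. The Main Theorem

Section III will let us control fine smoothing scales by one fixed scale. The following lemma, proved in **Appendix B**, connects that scale to the BLA.

**Lemma IV.1 (Propagation from the BLA).** *For every $\rho_0\in(0,1)$ there is a constant $C(\rho_0)$, depending only on $\rho_0$, such that every smooth admissible system satisfies $\sigma(\rho_0)^3\le C(\rho_0)\mathcal Q$.*

**Theorem IV.2 (Linear Response Theorem).** *There is an absolute constant $C$ such that, for every $N$ and every admissible system,*
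$$\mathbb E\operatorname{tr}S_\rho^3\le\frac{C\mathcal Q}{1-\rho^2}\qquad(0\le\rho<1),\tag{7}$$
*and for every integer $k\ge1$,*
$$\boxed{\sum_{j\ge k}W_j\le C\sqrt{\frac{\mathcal P\mathcal Q}{k}} .}\tag{8}$$

*Proof of Theorem IV.2.* We may assume that $F$ is centered. In Parts 1 and 2 we also assume that it is smooth, so that
$$\Theta=\sup_{0\le\rho<1}(1-\rho^2)\sigma(\rho)^3\le[\![S]\!]^3<\infty .$$

*Part 1: A self-referential bound.* Let $\rho\ge1/2$ and $F'=F_{\rho^2}$. Both $F'$ and $F+F'$ are smooth, centered, and admissible. After smoothing with parameter $r$, their symmetric Jacobians are $S_{r\rho^2}$ and $S_r+S_{r\rho^2}$. Hence the integral in Lemma III.4 is at most $2\mathcal I$ for each of them. Their static parts have $L^4$ norms at most $(1+\rho^{-2})\|g_t\|_{L^4}\le5\|g_t\|_{L^4}$.

Lemmas III.2 and III.4 therefore give $\tau\sigma(\rho)^3\le C(\mathcal I^3+\Gamma)$. For $\rho\le1/2$, monotonicity gives $\sigma(\rho)\le\sigma(1/2)\le2\mathcal I$. Thus, for an absolute constant $C_1$,
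$$\Theta\le C_1(\mathcal I^3+\Gamma).\tag{9}$$

*Part 2: Absorption.* Since $\sigma(\rho)\le\Theta^{1/3}(1-\rho^2)^{-1/3}$, every $\rho_0\in(0,1)$ satisfies
$$\mathcal I\le\frac\pi2\sigma(\rho_0)+\eta\,\Theta^{1/3},\qquad \eta=\int_{\rho_0}^1(1-\rho^2)^{-5/6}\,d\rho .$$
The singularity is integrable, so we can fix an absolute $\rho_0$ with $4C_1\eta^3\le1/2$. Substituting in (9) and using $(a+b)^3\le4a^3+4b^3$, we get
$$\Theta\le C\big(\sigma(\rho_0)^3+\Gamma\big)+\Theta/2 .$$
Lemma IV.1 now gives $\Theta\le C\mathcal Q$.

*Part 3: Removal of smoothness.* For general $F$ and $\rho<r<1$, apply this result to $F_r$ with smoothing parameter $\rho/r$. The system $F_r$ has the same BLA as $F$, and its static indicator is at most $r^{-3}\Gamma$. Hence
$$(1-\rho^2/r^2)\,\sigma(\rho)^3\le Cr^{-3}\mathcal Q .$$
Letting $r\to1$ proves (7).

*Part 4: Wiener weights.* Since $J_\rho$ is triangular, $\operatorname{tr}J_\rho^2\ge0$, and so
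$$\|J_\rho\|_2^2=2\operatorname{tr}S_\rho^2-\operatorname{tr}J_\rho^2\le2\operatorname{tr}S_\rho^2 .$$
We have $S_\rho\succeq0$ and $\mathbb E\operatorname{tr}S_\rho=\mathcal P$. The Hermite expansion, the Cauchy–Schwarz inequality, and (7) give
$$\sum_{j\ge1}j\rho^{2(j-1)}W_j=\mathbb E\|J_\rho\|_2^2\le2\sqrt{\mathcal P\,\mathbb E\operatorname{tr}S_\rho^3}\le C\sqrt{\frac{\mathcal P\mathcal Q}{1-\rho^2}} .$$
Integrating in the variable $\rho^2$ over $[1-1/k,1)$ yields
$$\sum_{j\ge1}\big(1-(1-1/k)^j\big)W_j\le C\sqrt{\mathcal P\mathcal Q/k}.$$
For $j\ge k$, the coefficient of $W_j$ is at least $1-e^{-1}$. This proves (8). ∎

### B. Time-Invariant Systems

Consider a system with memory length $M$,
$$y_t=f(x_t,\dots,x_{t-M})=g(x_t)+h(x_{t-1},\dots,x_{t-M}).\tag{10}$$
It is incrementally passive if $\sum_t\Delta x_t\Delta y_t\ge0$ for any two input sequences that differ in finitely many samples. Under standard Gaussian white noise, put
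$$c_j=\mathbb E[y_tX_{t-j}],\qquad \widehat H(\omega)=\sum_{j=0}^Mc_je^{-ij\omega},$$
$$\mathcal K^2=c_0\left(\frac1{2\pi}\int_{-\pi}^{\pi}\big(\Re\widehat H(\omega)\big)^3\,d\omega+\|g-\mathbb Eg\|_{L^4}^3\right).$$
Norms of $\widehat H$ are taken with respect to $d\omega/2\pi$.

**Corollary IV.3 (Distortion Bound).** *If (10) is incrementally passive, then for every $M$ and every $k\ge1$,*
$$\boxed{\sum_{j\ge k}\mathbb E\big[(f^{(j)})^2\big]\le\frac{C\mathcal K}{\sqrt k}.}$$
*If, in addition, $g$ is linear, then $\|\widehat H\|_{L^2}^2\le\operatorname{Var}(y_t)\le C\|\widehat H\|_{L^3}^2$.*

*Proof of Corollary IV.3.* Define $F_t$, $1\le t\le N$, by averaging $y_t$ over the Gaussian inputs at times $t\le0$. This system is admissible, and $F_t$ is a copy of $f$ for $t>M$. Its matrix $R$ is Toeplitz with symbol $\Re\widehat H$. Thus $\mathcal P=Nc_0$, and $\Re\widehat H\ge0$ because $R\succeq0$ for every $N$.

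Let $p_1,\dots,p_N$ be the trigonometric polynomials whose coefficient vectors form an orthonormal eigenbasis of $R$. The eigenvalues are $\int(\Re\widehat H)|p_i|^2\,d\omega/2\pi$, and $\sum_i|p_i|^2=N$. Jensen's inequality gives
$$\operatorname{tr}R^3\le N\int(\Re\widehat H)^3\,\frac{d\omega}{2\pi}.$$
Hence $\sqrt{\mathcal P\mathcal Q}\le N\mathcal K$. Divide (8) by $N-M$ and let $N\to\infty$.

If $g$ is linear, its slope is $c_0\le\|\widehat H\|_{L^3}$, so $\mathcal K\le2\|\widehat H\|_{L^3}^2$. Take $k=1$ for the upper bound. The lower bound is Bessel's inequality. ∎

## V. Memory Finiteness and Learning Complexity

### A. A Universal Forgetting Law

We now give a quantitative form of the link between energy and finite memory proposed in [11]. Time invariance is not required.

**Theorem V.1 (Memory Finiteness).** *Let $F$ be admissible, with $\|H\|_\infty\le\Lambda$ and $\|g_t-\mathbb Eg_t\|_{L^4}\le\Lambda$ for all $t$. Let $1\le m<N$, and obtain $X'$ from $X$ by independently resampling its first $m$ entries. Then*
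$$\boxed{\frac1N\sum_{t>m}\mathbb E\big(F_t(X)-F_t(X')\big)^2\le C\Lambda^2\Big(\frac mN\Big)^{1/3}.}$$

*Proof of Theorem V.1.* Let $I=\{1,\dots,m\}$ and $O=\{m+1,\dots,N\}$. Fix $k\ge2$ and put $\rho^2=1-1/k$.

The sum over $t$ is twice the Hermite weight of $F_O$ on the polynomials that involve a variable in $I$. Since $\mathcal P\le N\Lambda$ and $\mathcal Q\le2N\Lambda^3$, degrees above $k$ contribute at most $C\Lambda^2N/\sqrt k$, by (8).

For $j\le k$ we have $\rho^{2(j-1)}\ge e^{-1}$. The remaining degrees therefore contribute at most
$$2e\,\mathbb E\|(J_\rho)_{OI}\|_2^2=8e\,\mathbb E\|(S_\rho)_{OI}\|_2^2 .$$
By (F2) and Hölder's inequality,
$$\begin{aligned}\mathbb E\|(S_\rho)_{OI}\|_2^2&\le\sigma(\rho)\,\big(\mathbb E\operatorname{tr}[(S_\rho)_{II}]^{3/2}\big)^{2/3}\\&\le\sigma(\rho)\,\big(\mathbb E\operatorname{tr}(S_\rho)_{II}\big)^{1/2}\big(\mathbb E\operatorname{tr}[(S_\rho)_{II}]^3\big)^{1/6}.\end{aligned}$$
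The first $m$ outputs form an admissible system. Applying (7) to it and to $F$ bounds the last expression by
$$C(kN\Lambda^3)^{1/3}(m\Lambda)^{1/2}(km\Lambda^3)^{1/6}=C\Lambda^2m^{2/3}N^{1/3}\sqrt k .$$
Choose $k=\lceil(N/m)^{2/3}\rceil$ and add the two contributions. ∎

*Remark.* Averaging over time is necessary. The system $y_t=x_t+x_{t-d}$ is admissible with bounded $\Lambda$ for every delay $d$.

### B. Learning from a Single Record

Suppose that (10) is driven by standard Gaussian white noise. We observe $X_{1-M},\dots,X_n$ and $z_t=y_t+\nu_t$ for $1\le t\le n$. The errors $\nu_t$ are i.i.d. and independent of the input, with mean zero and variance $\varsigma^2$.

Let $\psi_\alpha$ be the orthonormal Hermite polynomials in $M+1$ variables. We use the cross-correlation estimator of [2]:
$$\hat f_k=\sum_{|\alpha|<k}\hat a_\alpha\psi_\alpha,\qquad \hat a_\alpha=\frac1n\sum_{t=1}^nz_t\,\psi_\alpha(X_t,\dots,X_{t-M}).$$

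**Theorem V.2 (Learning Complexity).** *If (10) is incrementally passive and $|f|\le y_{\max}$, then*
$$\boxed{\mathbb E\|\hat f_k-f\|_{L^2}^2\le\frac{C\mathcal K}{\sqrt k}+\frac{2(M+2)^k(y_{\max}^2+\varsigma^2)}{n}.}$$
*Thus error $\varepsilon$ is reached with $k=O(1+\mathcal K^2/\varepsilon^2)$ and $n\ge4(M+2)^k(y_{\max}^2+\varsigma^2)/\varepsilon$.*

*Proof of Theorem V.2.* Each $\hat a_\alpha$ is unbiased. Its summands have second moment at most $y_{\max}^2+\varsigma^2$ and are independent at lags greater than $M$. Its variance is therefore at most $(2M+1)(y_{\max}^2+\varsigma^2)/n$. There are at most $(M+2)^{k-1}$ coefficients. Add their variances to the truncation error from Corollary IV.3. ∎

*Remark.* The centered residual and the centered static part involve disjoint sets of Hermite polynomials. Hence the truncation bound also holds for $h$ alone. Static and linear measurements thus fix a sufficient model order before the residual is learned.

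## VI. Sharpness and the Role of the Assumptions

### A. The Exponent Is Optimal

The relay $y_t=\operatorname{sgn}x_t$ is admissible. Its Wiener weights per sample have generating function $(2/\pi)\arcsin\rho$ [22]. They are of order $j^{-3/2}$ for odd $j$, so their tail is of order $k^{-1/2}$.

### B. A Case Beyond Gain Bounds

In (1), take a scalar state with $s_1=0$, $b=1$, $g(x)=x/2$, and $\phi_t(s)=\operatorname{dist}(s,2\mathbb Z)$. Then $|J_{ts}|=1$ almost everywhere for all $s<t$, so infinitesimal perturbations never decay. The incremental gain is unbounded in $N$, and the Poincaré inequality gives only a tail $O(N/k)$ per sample.

However, the state is a Markov chain on $[0,1]$ whose transition density is bounded below. Hence $|H_{ts}|$ decays geometrically in $t-s$, and $\|H\|_\infty\le C$. Theorem IV.2 gives the tail $C/\sqrt k$ per sample, uniformly in $N$.

### C. Neither Assumption Can Be Removed

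**Proposition VI.1 (Ordinary Passivity Is Insufficient).** *For every $M\ge1$ there is a family of systems (10) with $|y_t|\le2$ and $x_ty_t\ge0$, all having the static part and BLA of the relay. Every estimator using at most $2^{M-1}$ outputs has mean-squared error at least $1/2$ on some member.*

*Proof of Proposition VI.1.* Let $\xi_t=1$ if $|x_t|$ exceeds the median of $|X_t|$, and $\xi_t=-1$ otherwise. For $\chi:\{\pm1\}^M\to\{\pm1\}$, put
$$y_t=\operatorname{sgn}x_t+\chi(\xi_{t-1},\dots,\xi_{t-M}).$$
Then $x_ty_t\ge0$. The residual is even in each input, so it does not affect the BLA. Choose $\chi$ uniformly at random. Given the data, at least half of its values remain independent fair signs. Since the $2^M$ patterns are equally likely, the average error is at least $1/2$. ∎

**Proposition VI.2 (Incremental Passivity Alone Is Insufficient).** *For $N$ a power of two, there is a map $F:\mathbb R^N\to\{\pm1\}^N$ satisfying (A2), with $\operatorname{tr}R\le N$ and $\operatorname{tr}R^3\le6N$, such that $\sum_{j>k}W_j\ge N-3^k\sqrt N$ for all $k$.*

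*Proof of Proposition VI.2.* Let $a_1,\dots,a_N$ be the rows of a Hadamard matrix. Let $F(x)$ be the first $a_i$ maximizing $\langle a_i,x\rangle$. This is a subgradient of a convex function, so (A2) holds.

Each cell $\{F=a_i\}$ has probability $1/N$. By hypercontractivity [22], the part of a function $u$ of degree at most $k$ has squared norm at most $3^k\|u\|_{L^{4/3}}^2$. Apply this to the indicators of the cells. Orthogonality of the rows gives
$$\sum_{j\le k}W_j\le N\cdot N\cdot3^kN^{-3/2}=3^k\sqrt N .$$
Finally, $|F|^2=N$, $\operatorname{tr}R=\mathbb E\langle F,X\rangle\le N$, and $\operatorname{tr}R^3\le W_1^{3/2}\le6N$. ∎

### D. Cross Terms Between Present and Past Inputs

Assumption (A1) excludes products of the present sample with past samples, which occur in amplifier models. We do not obtain a memory-independent order for such systems. The flux inequality still gives order $O(\sqrt M)$ at fixed accuracy.

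**Proposition VI.3 (General Feedthrough).** *Let $F$ be smooth and satisfy (A2). Suppose that $F_t$ depends only on $x_{t-M},\dots,x_t$, with $M\ge1$, $|F_t|\le1$, and $\partial_tF_t\le1$. Then $\sum_{j\ge k}W_j\le CNM^{1/4}/\sqrt k$.*

*Proof of Proposition VI.3.* For $\rho\ge1/2$, let $G$ be either $F'$ or $F+F'$ from Lemma III.2. Then $|G_t|\le5$ and $0\le\partial_tG_t\le2$. Since $DG$ is triangular, the divergence identity [19] gives
$$\mathbb E(\delta G)^2=\mathbb E|G|^2+\mathbb E\operatorname{tr}\big[(DG)^2\big]\le CN .$$
Finite memory gives $\operatorname{Var}|G|^2\le CMN$. By (3),
$$\mathcal E(G)=\tfrac12\operatorname{Cov}(|G|^2,\delta G)\le CN\sqrt M .$$
Hence $\tau\sigma(\rho)^3\le CN\sqrt M$. Part 4 of the proof of Theorem IV.2, with $\mathcal P\le N$, proves the claim for $k\ge2$. The case $k=1$ follows from $|F_t|\le1$. ∎

## VII. Conclusion

For an incrementally passive system with a causal static–dynamic decomposition, the static characteristic and the BLA control the whole Wiener series. They bound the nonlinear distortion, the rate of forgetting, and the model order, independently of the memory length and the state dimension.

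The results concern Gaussian white noise, and the absolute constant produced by the proof is very large. We do not know whether the $L^3$ norm in Corollary IV.3 can be replaced by the $L^2$ norm. That would make the variance alone a sufficient measure of model order. The optimal exponent for the residual by itself, the optimal sample complexity, and a memory-independent bound with cross terms also remain open.

## Appendix A: The BLA Controls the Second Wiener Kernel

For an array with three indices, its *flattening along an index* is the matrix whose rows are labeled by that index and whose columns are labeled by the other two.

**Lemma A.1 (Second Kernel Bound).** *Let $F$ be smooth and admissible, and set $B_{isr}=\mathbb E[X_rS_{is}]$. If $\mathbf B$ is the flattening of $B$ along $i$, then $\|\mathbf B\|_3\le C\mathcal Q^{1/3}$.*

*Proof of Lemma A.1.* Put $\beta=\|\mathbf B\|_3$.

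*Part 1: All flattenings of $B$ have Schatten 3-norm at most $C\beta$.* Along $s$, this follows from $B_{isr}=B_{sir}$. For the index $r$, consider
$$T_{isr}=\mathbb E[X_rJ_{is}]=\mathbb E[\partial_r\partial_sF_i].$$
By causality, $T_{isr}$ equals $2B_{isr}$ for $s<i$, equals $B_{isr}$ for $s=i$, and vanishes for $s>i$. By (F1), the flattening of $T$ along $s$ has norm at most $C\beta$. Since $T$ is symmetric in $s$ and $r$, so does its flattening along $r$. The identity $2B_{isr}=T_{isr}+T_{sir}$ proves the claim.

*Part 2: Linear test fields.* For a constant matrix $U$, two integrations by parts give
$$\langle Ux,Ux\rangle_S=\operatorname{tr}(RUU^{\mathsf T})+\sum_{t,a,s,b}U_{ta}U_{sb}\,\mathbb E[\partial_a\partial_b\partial_sF_t].$$
The last sum vanishes in two cases:

- If $U$ is skew-symmetric, the sum over $s,b$ vanishes by symmetry of the derivatives.
- If $U$ is strictly upper triangular, every term vanishes because $\partial_aF_t=0$ for $a>t$.

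If $U$ is diagonal, we use instead that $J_{ts}$ does not depend on $x_t$ for $s<t$. This gives
$$\langle Ux,Ux\rangle_S=\sum_tm_tU_{tt}^2,\qquad m_t=\mathbb E[X_t^2g_t']=\mathbb E[(X_t^3-2X_t)g_t].$$
By Hölder's inequality, $\sum_t|m_t|^3\le C\Gamma$.

*Part 3: A family of test fields.* Define matrices $U_i$ by $(U_i)_{sr}=B_{isr}$. Let $U_i^-$, $U_i^0$, and $U_i^+$ be their strictly lower, diagonal, and strictly upper parts. Then
$$U_i=\big(U_i^--(U_i^-)^{\mathsf T}\big)+\big(U_i^++(U_i^-)^{\mathsf T}\big)+U_i^0 .$$
The three summands are skew-symmetric, strictly upper triangular, and diagonal.

The block rows $[U_1\cdots U_N]$ and $[U_1^{\mathsf T}\cdots U_N^{\mathsf T}]$ are the flattenings of $B$ along $s$ and $r$. Let $V_i$ denote the summands of any one of the three types. By Part 1 and (F1),
$$\Big\|\sum_iV_iV_i^{\mathsf T}\Big\|_{3/2}=\big\|[V_1\cdots V_N]\big\|_3^2\le C\beta^2 .$$
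Part 2 and Hölder's inequality give $\sum_i\langle V_ix,V_ix\rangle_S\le C\mathcal Q^{1/3}\beta^2$. The form is positive semidefinite, so the triangle inequality yields
$$\sum_i\langle U_ix,U_ix\rangle_S\le C\mathcal Q^{1/3}\beta^2 .\tag{11}$$

*Part 4: Conclusion.* For the constant coordinate fields $e_j$,
$$\langle e_j,U_ix\rangle_S=\sum_{s,r}B_{jsr}B_{isr}=(\mathbf B\mathbf B^{\mathsf T})_{ji}.$$
The Gram matrix of $e_1,\dots,e_N,U_1x,\dots,U_Nx$ is therefore
$$\begin{pmatrix}R&\mathbf B\mathbf B^{\mathsf T}\\\mathbf B\mathbf B^{\mathsf T}&\Sigma\end{pmatrix}\succeq0,$$
where $\operatorname{tr}\Sigma$ is the left side of (11). By (F2),
$$\beta^4=\|\mathbf B\mathbf B^{\mathsf T}\|_{3/2}^2\le\|R\|_3\operatorname{tr}\Sigma\le C\mathcal Q^{2/3}\beta^2 .$$
This proves the lemma. ∎

## Appendix B: Propagation from the BLA

*Proof of Lemma IV.1.* We may assume that $F$ is centered. Fix $x$ and $0<\rho<1$. The rescaled system
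$$\widetilde F(z)=\tau^{-1/2}F(\rho x+\sqrt\tau z)$$
is smooth and admissible. The symmetric part of its BLA is $S_\rho(x)$. Its centered static parts have $L^4$ norms at most $2\tau^{-1/2}\big(P_\rho(g_t^4)(x_t)\big)^{1/4}$. By Jensen's inequality, its indicator $\widetilde{\mathcal Q}(x)$ satisfies
$$\mathbb E\widetilde{\mathcal Q}\le\sigma(\rho)^3+8\tau^{-3/2}\Gamma\le8\tau^{-3/2}q(\rho),\qquad q(\rho)=\sigma(\rho)^3+\Gamma .$$

By (2), the matrix $\mathbf B$ associated with $\widetilde F$ is $(\sqrt\tau/\rho)\nabla S_\rho(x)$, up to the order of its columns. Apply Lemma A.1, cube, and average over $x$:
$$[\![\nabla S_\rho]\!]\le C\rho\,\tau^{-1}q(\rho)^{1/3}.$$
Using (3) and Hölder's inequality,
$$\begin{aligned}q'(\rho)&=\frac3\rho\,\mathbb E\operatorname{tr}(S_\rho^2\,LS_\rho)=\frac6\rho\,\mathbb E\operatorname{tr}\big(S_\rho(\nabla S_\rho)(\nabla S_\rho)^{\mathsf T}\big)\\&\le\frac6\rho\,\sigma(\rho)\,[\![\nabla S_\rho]\!]^2\le\frac{C\,q(\rho)}{(1-\rho^2)^2}.\end{aligned}$$
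The function $q$ is continuous at zero, with $q(0)=\mathcal Q$. Grönwall's inequality gives
$$\sigma(\rho_0)^3\le q(\rho_0)\le\exp\!\big(C(1-\rho_0^2)^{-2}\big)\,\mathcal Q .\qquad∎$$
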